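# Coorbit Representations below the Injectivity Threshold: Multiplicity Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite group $G$ act orthogonally on a real vector space of dimension $d$, and represent each orbit by chosen entries of $p$ sorted coorbits. For generic windows this representation is known to be injective when $p\ge 2d$. We ask how many orbits can share one representation when $p$ is smaller. For $p=d$ there can be $(|G|/2)^{d-2}$ of them. We prove that one more window bounds the number independently of the group, and that $(1+\varepsilon)d$ windows bound it independently of both the group and the dimension. For large $d$ our bound is $(6/\varepsilon)^{8/\varepsilon}$, which is optimal up to a logarithmic factor in the exponent. With more than $3d/2$ windows the representation is at most two-to-one.

## 1 Introduction

When the labels of a learning problem do not change under a group of transformations, it is natural to give the learner invariant features. Two inequivalent inputs with the same features are then confused by every later stage of the computation. Most of the theory therefore asks how many features exclude such confusion.

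For a finite group acting on $\mathbb R^d$, about $2d$ features suffice. Dym and Gortler [8] proved this for general semialgebraic families of separating invariants, and Cahill, Iverson, Mixon and Packer [5] proved it for *max filters*; see also [15]. Balan and Tsoukanis [3] replaced the maximum by an arbitrary entry of the sorted coorbit, and showed in [2] that injectivity implies stability. For real phase retrieval the factor $2$ is necessary, although $d+1$ measurements determine almost every signal [1].

We study what happens to *all* signals between $d$ and $2d$ windows: how many orbits can have the same features? This question appears not to have been considered for general groups. Any of the $|G|$ group elements may be responsible for each measurement, so one expects an answer that grows with $|G|$. We show that it stays bounded as soon as $p>d$.

| Generic windows | Largest number of orbits in a fiber |
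|---|---|
| $p=d$ | at least $(\lvert G\rvert/2)^{d-2}$ for median filters, if $-I\in G$ |
| $p\ge d+1$ | at most a function of $d$ alone |
| $p\ge(1+\varepsilon)d$ | at most a function of $\varepsilon$ alone, which is $(6/\varepsilon)^{8/\varepsilon}$ for large $d$ |
| $p>3d/2$ | at most $2$ |
| $p\ge 2d$ | $1$, by [3, 5] |

The closest earlier work is in coding theory. For $G=\{\pm I\}$ our question is the real analogue of zero-error *list recovery* of a linear code, with two candidate symbols per coordinate. With $\ell$ candidates, constant rate and gap $\varepsilon$ to capacity, the optimal list size for linear codes is $\ell^{\Theta(1/\varepsilon)}$ [4, 6, 14]. There the dependence on the number of candidates is unavoidable. Here orthogonality removes it.

From that literature we borrow the plan of confining a list to an affine space of small dimension [10] and then sampling a few coordinates [13]. The idea of differentiating a coincidence that persists for generic data is familiar from rigidity theory [7].

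The remainder of this section fixes notation and collects some algebraic tools.

Section 2 gives two constructions of large fibers.

Section 3 proves the upper bounds and derives a stability statement from them.

### 1.1 Notation

Let $\mathscr V=\mathbb R^d$ with $d\ge2$. Let $G$ be a group of order $N$ acting faithfully on $\mathscr V$ by orthogonal matrices $U_g$. We write $[x]$ for the orbit of $x$ and $\hat{\mathscr V}$ for the set of orbits, with the metric $\operatorname{dist}([x],[y])=\min_g\|x-U_gy\|$. For an integer $n$, we write $[n]=\{1,\dots,n\}$.

Following [3], let $\Phi_{w,j}(x)$ be the $j$-th largest of the $N$ numbers $\langle U_gw,x\rangle$. Given windows $\mathbf w=(w_1,\dots,w_p)\in\mathscr V^p$ and a set $S\subset[N]\times[p]$, put
$$\Phi_{\mathbf w,S}(x)=\big(\Phi_{w_i,j}(x)\big)_{(j,i)\in S}.$$
We call $S$ *admissible* if it contains at least one pair $(j,i)$ for each $i\in[p]$. The induced map on $\hat{\mathscr V}$ is denoted by $\hat\Phi_{\mathbf w,S}$.

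**Definition 1.1.** *The multiplicity of the representation is*
$$\operatorname{mult}(\mathbf w,S)=\sup_{y}\big|\hat\Phi_{\mathbf w,S}^{-1}(y)\big|.$$

Thus injectivity means multiplicity one. A property holds for *generic* $\mathbf w$ if it holds on a nonempty Zariski open set, which may depend on $G$. Over fields other than $\mathbb R$, the bracket $\langle x,y\rangle$ denotes the bilinear form $x^Ty$.

### 1.2 Algebraic geometry notation

For an irreducible variety $Z\subset\mathbb C^r$, let $\mathbb C(Z)$ be its function field. Let $\mathbb C[Z]_{\le e}$ be the space of restrictions to $Z$ of polynomials of degree at most $e$. We quote three standard results.

**Theorem 1.2** (Bézout inequality, [11])**.** *Let $E\ge1$.*

1. *Suppose that a polynomial $F$ of degree at most $E$ does not vanish identically on an irreducible variety $Z\subset\mathbb C^r$. Then the components of $Z\cap\{F=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $E\deg Z$.*
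2. *The common zero set in $\mathbb C^r$ of any family of polynomials of degree at most $E$ has at most $E^r$ irreducible components.*

**Proposition 1.3** (see [9])**.** *Let $K\supset\mathbb C$ be a field and let $\phi\in K\setminus\mathbb C$. There is a valuation $\nu$ of $K$, trivial on $\mathbb C$, with $\nu(\phi)<0$. It extends to any field of rational functions over $K$ in such a way that the value of a polynomial is the least value of its coefficients.*

**Theorem 1.4** (Hoffman [12])**.** *Let $\mathscr C$ be a closed polyhedral cone in a Euclidean space, and let $A$ be a linear map on that space. There is a constant $C$ such that each $z\in\mathscr C$ lies within distance $C\|Az\|$ of $\mathscr C\cap\ker A$.*

We also need two elementary lemmas. The second is proved in Appendix A.

**Lemma 1.5.** *Let $K$ be a valued field, and let $\mu_i,v_i\in K^M$ for $i\in[n]$. Suppose that all coordinates of the $\mu_i$ have nonnegative value, that the $v_i$ have disjoint supports, and that each $v_i$ has a coordinate of negative value. Then the vectors $\mu_i+v_i$ are linearly independent.*

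*Proof.* For each $i$, select a coordinate at which $v_i$ has negative value. In the resulting $n\times n$ submatrix, the diagonal entries have negative value and all other entries have nonnegative value. The diagonal term of the determinant therefore has strictly smaller value than every other term, so the determinant is nonzero. □

**Lemma 1.6.** *For every irreducible variety $Z\subset\mathbb C^r$ and every integer $e\ge0$,*
$$\dim\mathbb C[Z]_{\le e+1}\le\Big(1+\frac r{e+1}\Big)\dim\mathbb C[Z]_{\le e}.$$

## 2 Representations with large fibers

We begin with $p=d$, where the size of the group does matter.

**Theorem 2.1.** *Suppose that $-I\in G$, and let $S=\{N/2\}\times[d]$. For generic $\mathbf w\in\mathscr V^d$,*
$$\operatorname{mult}(\mathbf w,S)\ge(N/2)^{d-2}.$$

*Proof.* Each coorbit is symmetric about zero, so $\Phi_{w,N/2}(x)=\min_g|\langle U_gw,x\rangle|$. Let $H$ be a set of representatives of $G/\{\pm I\}$. For generic $\mathbf w$ and all $g_1,\dots,g_{d-1}\in H$, the vectors $U_{g_1}w_1,\dots,U_{g_{d-1}}w_{d-1}$ are completed to a basis by each of the following:

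- any $U_gw_d$ with $g\in H$;
- any $U_gw_i$ with $i<d$ and $g\in H\setminus\{g_i\}$.

The second assertion holds because $U_g^{-1}U_{g_i}$ is not a scalar matrix.

Consequently the $(N/2)^{d-1}$ lines $\{U_{g_1}w_1,\dots,U_{g_{d-1}}w_{d-1}\}^\perp$ are distinct, and $\Phi_{w_d,N/2}$ is positive at their nonzero points. Each line contains two points with $\Phi_{\mathbf w,S}(x)=(0,\dots,0,1)$. An orbit contains at most $N$ of these $2(N/2)^{d-1}$ points. □

The next bound is the known list recovery construction [6, 14], transcribed to our setting. With two blocks it is the construction behind the complement property of [1].

**Proposition 2.2.** *Let $G=\{\pm I\}$, and let $w_1,\dots,w_p$ span $\mathscr V$. For every $S$,*
$$\operatorname{mult}(\mathbf w,S)\ge2^{\lfloor(d-1)/(p-d+1)\rfloor}.$$

*Proof.* Choose $s=\lfloor p/(p-d+1)\rfloor$ disjoint sets $B_1,\dots,B_s\subset[p]$ of size $p-d+1$. Let $z_l\neq0$ be orthogonal to the $d-1$ windows outside $B_l$. The sequences $(\langle w_i,z_l\rangle)_i$ are nonzero and have disjoint supports. Hence the $2^s$ vectors $x=\sum_l\pm z_l$ are distinct and have the same values $|\langle w_i,x\rangle|$. They form $2^{s-1}$ orbits. □

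For $p=\lceil(1+\varepsilon)d\rceil$ and large $d$, this gives at least $2^{\lceil1/\varepsilon\rceil-1}$ orbits in a fiber. For $d\le p\le3(d-1)/2$ it gives at least four.

## 3 Representations with fewer than $2d$ windows

Our starting point is the following result.

**Theorem 3.1** ([3]; [5] for max filters)**.** *If $p\ge2d$ and $S$ is admissible, then $\operatorname{mult}(\mathbf w,S)=1$ for generic $\mathbf w\in\mathscr V^p$.*

The main theorem covers the whole range $p>d$.

**Theorem 3.2.** *Let $G$ be any finite group acting orthogonally on $\mathscr V$. For generic $\mathbf w\in\mathscr V^p$, the following hold for every admissible $S$.*

1. *If $p\ge d+1$, then $\operatorname{mult}(\mathbf w,S)\le d^{\,d^2(d+1)}$.*
2. *If $0<\varepsilon\le1$, $p\ge(1+\varepsilon)d$ and $d\ge2^{11}\varepsilon^{-4}\ln(6/\varepsilon)$, then $\operatorname{mult}(\mathbf w,S)\le(6/\varepsilon)^{8/\varepsilon}$.*
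3. *If $p>3d/2$, then $\operatorname{mult}(\mathbf w,S)\le2$.*

Part 1 handles the finitely many dimensions that part 2 excludes. Together they give a bound in every dimension.

**Corollary 3.3.** *For each $\varepsilon>0$ there is a number $C(\varepsilon)$ with the following property. For every $d$, every finite $G\le O(d)$ and every $p\ge(1+\varepsilon)d$, generic windows satisfy $\operatorname{mult}(\mathbf w,S)\le C(\varepsilon)$ for all admissible $S$.*

Discarding windows can only enlarge fibers, so in each part we may take $p$ as small as the hypothesis allows. We first develop the lemmas shared by the three proofs.

### 3.1 Collisions

Let $\mathcal I$ be a finite set of window indices. Fix orthogonal matrices $Q=(Q_{i,a})$, where $i\in\mathcal I$ and $a\in[t]$. For $\mathbf w\in\mathscr V^{\mathcal I}$, consider the linear system
$$\langle w_i,Q_{i,a}x_a\rangle=b_i\qquad(i\in\mathcal I,\ a\in[t])\tag{1}$$
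in the unknowns $x_a\in\mathscr V$ and $b_i\in\mathbb R$. We abbreviate
$$x_{i,a}=Q_{i,a}x_a,\qquad u_{i,a}=Q_{i,a}^Tw_i .$$

**Definition 3.4.** *A collision of size $t$ on $\mathcal I$ consists of orthogonal matrices $Q_{i,a}$ and polynomials $x_a(\mathbf w)$, $b_i(\mathbf w)$ that satisfy (1) identically, with $x_{i,a}\not\equiv x_{i,c}$ for every $i$ and all $a\ne c$.*

The group does not appear in this definition.

**Lemma 3.5.**

1. *For each $Q$ there is a nonempty Zariski open set $\mathscr O_Q\subset\mathscr V^{\mathcal I}$ such that every solution of (1) at a point $\mathbf w^0\in\mathscr O_Q$ is the value at $\mathbf w^0$ of a polynomial solution.*
2. *If there is no collision of size $t$ on $[p]$, then generic $\mathbf w\in\mathscr V^p$ satisfy $\operatorname{mult}(\mathbf w,S)<t$ for every admissible $S$.*

*Proof.* Let $\mathscr O_Q$ be the set where the homogeneous system (1) has its maximal rank. Choose a minor $\Delta$ of that order with $\Delta(\mathbf w^0)\ne0$. Hold the unknowns outside its columns at their given values, and solve its rows by Cramer's rule. Wherever $\Delta\neq0$, these rows imply all the others. Multiplying this rational solution by $\Delta(\mathbf w)/\Delta(\mathbf w^0)$ proves part 1.

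For part 2, let $\mathbf w$ belong to each of the finitely many sets $\mathscr O_Q$ with all $Q_{i,a}\in G$. Suppose that $x_1,\dots,x_t$ represent different orbits in one fiber. Choose $(j_i,i)\in S$ for each $i$, and let $b_i$ be the common value of $\Phi_{w_i,j_i}(x_a)$. Then (1) holds for suitable $Q_{i,a}\in G$. For fixed $i$, the vectors $x_{i,a}$ are distinct because their orbits are. Part 1 now produces a collision. □

Fix a collision of size $t\ge2$ on $|\mathcal I|=d+k$ windows, where $k\ge1$. At each $\mathbf w$, put
$$L_i=\operatorname{span}\{x_{i,a}-x_{i,c}:a,c\in[t]\},\qquad r_i=\dim L_i .$$
We call $\mathbf w$ *regular* if:

- **(R1)** $x_{i,a}\ne x_{i,c}$ for every $i$ and all $a\ne c$;
- **(R2)** for each $a$, any $d$ of the vectors $u_{i,a}$ form a basis;
- **(R3)** each $r_i$ takes its maximal value.

The regular points form a nonempty Zariski open set. We work at one of them.

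Let $\partial_h$ denote differentiation in the direction $h=(h_i)\in\mathscr V^{\mathcal I}$, and let $\Omega$ be the dual space of $\mathscr V^{\mathcal I}$. Differentiating (1) gives two expressions for one element $\lambda_{i,a}\in\Omega$:
$$\lambda_{i,a}(h):=\langle u_{i,a},\partial_hx_a\rangle=\partial_hb_i-\langle h_i,x_{i,a}\rangle.\tag{2}$$
By the first expression, the $\lambda_{i,a}$ with a fixed $a$ lie in the space
$$R_a=\{h\mapsto\langle u,\partial_hx_a\rangle:u\in\mathscr V\},\qquad\dim R_a\le d,$$
and by (R2) any $d$ of them span it. By the second expression, the differences $\lambda_{i,a}-\lambda_{i,c}$ with a fixed $i$ span
$$\Omega_i=\{h\mapsto-\langle h_i,v\rangle:v\in L_i\},\qquad\dim\Omega_i=r_i.$$
The sum of the spaces $\Omega_i$ is direct.

For $J\subset\mathcal I$, we regard $\mathscr V^J$ as the space of directions supported on $J$.

**Lemma 3.6.** *If $a\ne c$ and $|J|\ge d+1$, then some $h\in\mathscr V^J$ satisfies $\partial_hx_a=0$ and $\partial_hx_c\ne0$.*

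*Proof.* By (R1) and (2), the functionals $\lambda_{i,a}-\lambda_{i,c}$, $i\in J$, are independent on $\mathscr V^J$. If the lemma failed, they would all vanish on $\{h\in\mathscr V^J:\partial_hx_a=0\}$. That subspace has codimension at most $d$. □

**Lemma 3.7.** *Let $\rho\ge d/k$. Then $r_i\le\rho$ for some $i$, and $r_i>4\rho$ for at most $k/4$ indices $i$.*

*Proof.* For $a\ge2$, let $\mathcal I_a$ be the set of $i$ for which $x_{i,a}$ is outside the affine hull of $x_{i,1},\dots,x_{i,a-1}$. Then $r_i$ is the number of sets $\mathcal I_a$ containing $i$.

If $i\notin\mathcal I_a$, the second expression in (2) shows that $\lambda_{i,a}\in R_1+\dots+R_{a-1}$. There are $d+k-|\mathcal I_a|$ such indices, and any $d$ of the $\lambda_{i,a}$ span $R_a$. Hence adding $R_a$ to this sum increases its dimension by at most $\max(0,|\mathcal I_a|-k)$. Since $\bigoplus_i\Omega_i\subset\sum_aR_a$,
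$$\sum_{a\ge2}|\mathcal I_a|=\sum_ir_i\le d+\sum_{a\ge2}\max(0,|\mathcal I_a|-k).$$
Equivalently,
$$\sum_{a\ge2}\min(|\mathcal I_a|,k)\le d.$$

Let $s$ be the number of $a$ with $|\mathcal I_a|\ge k$, and let $f_i$ count the remaining sets $\mathcal I_a$ that contain $i$. Then
$$s\le\rho,\qquad r_i\le s+f_i,\qquad\sum_if_i\le d-sk\le k(\rho-s).$$
There are more than $d$ indices, so some $f_i$ is zero. This proves the first assertion. If $r_i>4\rho$, then $f_i>4(\rho-s)$, which proves the second. □

### 3.2 One redundant window

*Proof of Theorem 3.2, part 1.* Take a collision of size $t\ge 2$ on $[d+1]$. We keep its polynomials $b_i$ fixed and let the matrices vary.

Let $\mathscr G$ be the set of tuples $(Q_1,\dots,Q_{d+1})$ of complex $d\times d$ matrices such that $Q_i^TQ_i=I$ and
$$\det\big(\,w_i^TQ_i\ \big|\ b_i(\mathbf w)\,\big)_{i\in[d+1]}=0\quad\text{identically in }\mathbf w.$$
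This set is defined by equations of degree at most $d$ in $d^2(d+1)$ variables. It contains $(Q_{i,a})_i$ for every $a$. By Theorem 1.2 and Lemma 3.5, it suffices to show that the tuples belonging to two indices $a\neq c$ cannot lie on one irreducible component $Z$ of $\mathscr G$.

Suppose that they do. Put $K=\mathbb C(Z)$ and regard the $Q_i$ as matrices over $K$. The determinants $\Delta_j=\det(w_i^TQ_i)_{i\ne j}$ are nonzero polynomials in $\mathbf w$. By the definition of $\mathscr G$, the equations
$$\langle w_i,Q_ix\rangle=b_i\qquad(i\in[d+1])$$
have a unique solution $x\in K(\mathbf w)^d$. By Cramer's rule, the reduced denominators of its coordinates divide every $\Delta_j$. Since $\Delta_j$ does not involve $w_j$, these denominators are constants. Thus $x\in K[\mathbf w]^d$.

Put $y_i=Q_ix$. For a second set of variables $\mathbf w'$, orthogonality gives
$$\Gamma(\mathbf w,\mathbf w'):=\langle x(\mathbf w),x(\mathbf w')\rangle=\langle y_i(\mathbf w),y_i(\mathbf w')\rangle\qquad\text{for every }i.$$

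We claim that all coefficients of $\Gamma$ lie in $\mathbb C$. Otherwise, Proposition 1.3 gives a valuation of $K$, trivial on $\mathbb C$, for which one of them has negative value. Then *every* $y_i$ has a coefficient of negative value. Extend the valuation to $K(\mathbf w)$.

Let $Dx$ be the Jacobian of $x$ with respect to $\mathbf w$. Let $\iota_i(y_i)$ be the row vector with $y_i$ in the $i$-th block and zeros elsewhere. As in (2),
$$w_i^TQ_i\,Dx=\nabla b_i-\iota_i(y_i).$$
The $d+1$ vectors on the right are independent by Lemma 1.5, since $b_i$ has real coefficients. The vectors on the left lie in the span of the $d$ rows of $Dx$. This contradiction proves the claim.

By Cramer's rule, $x=X/\Delta_1$ with $X$ polynomial in the $Q_i$ and $\mathbf w$. The identity
$$\langle X(\mathbf w),X(\mathbf w')\rangle=\Gamma(\mathbf w,\mathbf w')\,\Delta_1(\mathbf w)\Delta_1(\mathbf w')$$
therefore holds at every point of $Z$. At $(Q_{i,a})_i$ we have $\Delta_1\not\equiv0$ and $X=\Delta_1x_a$, and likewise for $c$. It follows that
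$$\langle x_a(\mathbf w),x_a(\mathbf w')\rangle=\Gamma(\mathbf w,\mathbf w')=\langle x_c(\mathbf w),x_c(\mathbf w')\rangle.$$
Differentiate in the direction $h$ in both sets of variables, and then set $\mathbf w'=\mathbf w$. We obtain $\|\partial_hx_a\|=\|\partial_hx_c\|$ for every $h$, contrary to Lemma 3.6. □

### 3.3 A bound independent of the dimension

The preceding proof counts components in a space whose dimension grows with $d$. Lemma 3.7 will let us count in an affine space of dimension $O(1/\varepsilon)$. The next proposition supplies equations of bounded degree on that space.

**Proposition 3.8.** *Let $\Omega$ be a finite-dimensional complex vector space, with the following data:*

- *subspaces $\Omega_1,\dots,\Omega_n$ whose sum is direct, with $1\le\dim\Omega_i\le q$;*
- *vectors $\mu_1,\dots,\mu_n\in\Omega$;*
- *affine maps $P_1,\dots,P_m:\mathbb C^r\to\Omega$, where $m<n$;*
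- *polynomials $\phi$ on $\mathbb C^r$ and $\phi_i$ on $\Omega_i$, all of degree at most $2$.*

*Let $T\subset\mathbb C^r$ be finite. Suppose that for every $\tau\in T$ and $i\in[n]$ there is $v\in\Omega_i$ with*
$$\mu_i+v\in\operatorname{span}\{P_1(\tau),\dots,P_m(\tau)\},\qquad\phi_i(v)=\phi(\tau).\tag{3}$$
*Then $|\phi(T)|\le E^r$, where $E=2qe+2$ and $e=\lfloor mr/(n-m)\rfloor$.*

*Proof.* We prove the following claim.

> If $Z\subset\mathbb C^r$ is irreducible and $\phi$ is not constant on $Z$, then some polynomial of degree at most $E$ vanishes on $T\cap Z$ but not on $Z$.

Given the claim, Theorem 1.2 and induction on the dimension yield $|\phi(T\cap Z)|\le E^{\dim Z}\deg Z$ for every irreducible $Z$. The case $Z=\mathbb C^r$ is the proposition.

Suppose that the claim fails for $Z$, and put $K=\mathbb C(Z)$. Then
$$\text{every polynomial of degree at most $E$ that vanishes on $T\cap Z$ is zero in $K$.}\tag{4}$$

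*Step 1: a subspace of dimension less than $n$.* Write $M=\dim\Omega$ and $\eta_e=\dim\mathbb C[Z]_{\le e}$. Define
$$\Sigma=\{\sigma\in\Omega^*\otimes\mathbb C[Z]_{\le e}:\ \sigma(P_l)=0\text{ on }Z\text{ for all }l\in[m]\}.$$
Each $\sigma(P_l)$ has degree at most $e+1$, so $\dim_{\mathbb C}\Sigma\ge M\eta_e-m\eta_{e+1}$.

Let $M'$ be the dimension of the $K$-span of $\Sigma$. Projection onto some $M'$ coordinates is injective on this span, so $\dim_{\mathbb C}\Sigma\le M'\eta_e$. By Lemma 1.6, the annihilator $W\subset\Omega\otimes K$ of $\Sigma$ therefore satisfies
$$\dim_KW=M-M'\le m\frac{\eta_{e+1}}{\eta_e}\le m\Big(1+\frac r{e+1}\Big)<n.\tag{5}$$

*Step 2: one vector of $W$ for each $i$.* Choose a basis of $\Omega$ that contains a basis of each $\Omega_i$. Choose a valuation $\nu$ of $K$, trivial on $\mathbb C$, with $\nu(\phi)<0$. For each $i$ we find $v_i\in\Omega_i\otimes K$, with a coordinate of negative value, such that $v_i\in W$ or $\mu_i+v_i\in W$.

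If $W\cap(\Omega_i\otimes K)\ne0$, take a nonzero vector in this intersection and scale it so that one coordinate equals $\phi$.

Otherwise, let $q_i=\dim\Omega_i$. There are $\sigma_1,\dots,\sigma_{q_i}\in\Sigma$ whose restrictions to $\Omega_i$ form a matrix $A$ that is invertible over $K$. Put
$$\Delta=\det A,\qquad X=-\operatorname{adj}(A)\big(\sigma_l(\mu_i)\big)_{l\le q_i},\qquad v_i=X/\Delta.$$
Both $\Delta$ and $X$ are represented by polynomials of degree at most $qe$. Consider the expressions
$$\Delta\,\sigma(\mu_i)+\sigma(X)\quad(\sigma\in\Sigma),\qquad\Delta^2\phi_i(X/\Delta)-\Delta^2\phi.\tag{6}$$
They are polynomials of degree at most $E$, because $\Delta^2\phi_i(X/\Delta)$ is a quadratic form in $(\Delta,X)$.

Let $\tau\in T\cap Z$, and let $v$ satisfy (3). Every $\sigma\in\Sigma$, evaluated at $\tau$, annihilates $\mu_i+v$. In particular $X(\tau)=\Delta(\tau)v$, whether or not $\Delta(\tau)$ is zero. Hence all the expressions (6) vanish at $\tau$.

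By (4) they are zero in $K$. This says that $\mu_i+v_i\in W$ and $\phi_i(v_i)=\phi$. Since $\nu(\phi)<0$, some coordinate of $v_i$ has negative value.

By Lemma 1.5, the $n$ vectors of $W$ just constructed are independent. This contradicts (5). □

We apply the proposition with $\phi$ equal to the squared norm, which is the same in every window.

**Proposition 3.9.** *Consider a collision of size $t$ on $d+k$ windows whose polynomials $\|x_a\|^2$ are pairwise distinct. If $\rho\ge\max(1,d/k)$ and $k\ge16\rho^2$, then $t\le(52\rho^4)^\rho$.*

*Proof.* We may assume $t\ge2$. Fix a regular point at which the norms are distinct. By Lemma 3.7, we can label the windows so that $r:=r_1\le\rho$. The same lemma shows that $\mathcal I'=\{i:r_i\le4\rho\}$ has
$$n:=|\mathcal I'|\ge d+3k/4.$$
Replacing $x_a$ by $Q_{1,a}x_a$ and $Q_{i,a}$ by $Q_{i,a}Q_{1,a}^T$, we may assume that $Q_{1,a}=I$.

Choose an affine basis $x_{a_0},\dots,x_{a_r}$ of the points $x_a$. By (R3), near our point we have
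$$x_a=x_{a_0}+\sum_{l=1}^r\tau_{a,l}(x_{a_l}-x_{a_0})$$
with smooth coefficients $\tau_{a,l}$. When we differentiate at our point, the terms containing derivatives of the coefficients lie in $L_1$. Thus, for $u\in L_1^\perp$, the functional $h\mapsto\langle u,\partial_hx_a\rangle$ equals $P_u(\tau_a)$, where
$$P_u(\tau)(h)=\Big\langle u,\ \partial_hx_{a_0}+\sum_l\tau_l(\partial_hx_{a_l}-\partial_hx_{a_0})\Big\rangle$$
is affine in $\tau$.

We obtain the rest of $R_a$ from a few windows. Say that $(j_1,\dots,j_r)\in(\mathcal I')^r$ *suits* $a$ if $L_1^\perp$ and $u_{j_1,a},\dots,u_{j_r,a}$ span $\mathscr V$. By (R2), a proper subspace contains fewer than $d$ of the vectors $u_{j,a}$. Choosing the indices one at a time, we see that the proportion of tuples that suit $a$ is at least
$$(1-d/n)^r\ge\Big(\frac3{4\rho+3}\Big)^r\ge\Big(\frac3{7\rho}\Big)^r.$$
By averaging, one tuple suits every member of a set $\mathscr A\subset[t]$ with $|\mathscr A|\ge t\,(3/(7\rho))^r$.

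For this tuple, form a list $P_1,\dots,P_m$ of affine maps as follows. Take $P_u$ for $u$ in a basis of $L_1^\perp$. Then, for each $l\in[r]$, add a basis of $\operatorname{span}\{\lambda_{j_l,c}:c\in[t]\}$, regarded as constant maps. Each such basis has at most $4\rho+1$ elements, so
$$m\le d-r+r(4\rho+1)\le d+4\rho^2\le d+k/4.$$
For $a\in\mathscr A$, the span of the $P_l(\tau_a)$ contains $R_a$, and hence every $\lambda_{i,a}$.

Identify $v\in L_i$ with the element $h\mapsto-\langle h_i,v\rangle$ of $\Omega_i$. For $i\in\mathcal I'$, put
$$\mu_i=\lambda_{i,1},\qquad\phi_i(v)=\|x_{i,1}+v\|^2,\qquad\phi(\tau)=\Big\|x_{a_0}+\sum_l\tau_l(x_{a_l}-x_{a_0})\Big\|^2,$$
and complexify these spaces and polynomials. For $a\in\mathscr A$, the vector $v=x_{i,a}-x_{i,1}$ satisfies $\mu_i+v=\lambda_{i,a}$ and $\phi_i(v)=\|x_a\|^2=\phi(\tau_a)$. So (3) holds on $T=\{\tau_a:a\in\mathscr A\}$.

The parameters of Proposition 3.8 satisfy
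$$q\le4\rho,\qquad e\le\frac{(\rho k+k/4)\rho}{k/2}\le\tfrac52\rho^2,\qquad E\le22\rho^3.$$
The norms are distinct, so $|\mathscr A|=|\phi(T)|\le(22\rho^3)^r$. Therefore $t\le(154\rho^4/3)^r\le(52\rho^4)^\rho$. □

It remains to make the norms distinct. We do this by giving up some windows and replacing the collision by one of its derivatives.

*Proof of Theorem 3.2, part 2.* Put $\rho=1/\varepsilon$, $k=\lceil\varepsilon d\rceil$ and $p=d+k$. Then
$$d/\rho\le k\le d,\qquad k\ge2^{11}\rho^3\ln(6\rho).$$
By Lemma 3.5, it suffices to exclude a collision of size $t=\lfloor(6\rho)^{8\rho}\rfloor$ on $[p]$.

Suppose that there is one. Choose a regular point whose restriction to each nonempty set of windows lies in the corresponding open set of Lemma 3.5. For $a\ne c$, define the symmetric bilinear form
$$B_{a,c}(h,h')=\langle\partial_hx_a,\partial_{h'}x_a\rangle-\langle\partial_hx_c,\partial_{h'}x_c\rangle.$$
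Say that $J\subset[p]$ *separates* $a$ and $c$ if $B_{a,c}$ is nonzero on $\mathscr V^J$.

Every set of at least $d+1$ windows separates $a$ and $c$, by Lemma 3.6. By bilinearity, it contains a separating set of size at most two. Removing such sets one after another, we find at least $k/2$ disjoint separating sets of size at most two.

Form a random set $J$ by including each window independently with probability $\theta=1/(8\rho)$. Its expected size is at most $k/4$, so $|J|\le k/2$ with probability at least $1/2$. It fails to separate a given pair with probability at most
$$(1-\theta^2)^{k/2}\le\exp\Big(-\frac k{128\rho^2}\Big)\le(6\rho)^{-16\rho}\le t^{-2}.$$
There are fewer than $t^2/2$ pairs. Hence some $J$ with $|J|\le k/2$ separates them all.

Choose $h\in\mathscr V^J$ with $B_{a,c}(h,h)\ne0$ for all $a\neq c$. The vectors $\xi_a=\partial_hx_a$ have distinct norms. Since $h_i=0$ outside $J$, equation (2) gives
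$$\langle w_i,Q_{i,a}\xi_a\rangle=\partial_hb_i\qquad(i\notin J,\ a\in[t]).$$
By Lemma 3.5, this solution extends to a polynomial solution on $[p]\setminus J$. Its squared norms are distinct polynomials, so it is a collision.

This collision has at least $d+k/2$ windows, and $k/2\ge16(2\rho)^2$. Proposition 3.9, applied with $2\rho$, gives
$$t\le(832\rho^4)^{2\rho}<\tfrac12(1296\rho^4)^{2\rho}=\tfrac12(6\rho)^{8\rho}\le t,$$
a contradiction. □

### 3.4 Two-to-one representations

*Proof of Theorem 3.2, part 3.* Suppose that there is a collision of size $3$ on $p>3d/2$ windows. Since $d\ge2$, we have $p\ge d+2$.

Work at a regular point. No $x_a$ vanishes there: otherwise all $b_i$ would vanish, and (R2) would force $x_1=x_2=x_3=0$, contrary to (R1).

Each $r_i$ is $1$ or $2$. Let $\mathcal C=\{i:r_i=1\}$ and $n=|\mathcal C|$, so that $\dim\bigoplus_i\Omega_i=2p-n$. For $i\in\mathcal C$,
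$$x_{i,3}=(1-\tau_i)x_{i,1}+\tau_ix_{i,2},\qquad\tau_i\notin\{0,1\},$$
where $\tau_i$ is a smooth function on the regular set.

We include rescaling among the allowed variations. For $(h,\alpha)\in\mathscr V^p\times\mathbb R$, write
$$\dot x_a=\partial_hx_a+\alpha x_a,\qquad\dot x_{i,a}=Q_{i,a}\dot x_a,\qquad\dot\tau_i=\partial_h\tau_i.$$
Then
$$\langle w_i,\dot x_{i,a}-\dot x_{i,c}\rangle=-\langle h_i,x_{i,a}-x_{i,c}\rangle,\tag{7}$$
$$\dot x_{i,3}=(1-\tau_i)\dot x_{i,1}+\tau_i\dot x_{i,2}+\dot\tau_i(x_{i,2}-x_{i,1})\qquad(i\in\mathcal C).\tag{8}$$

We use the following fact repeatedly. Let $F:\mathscr V^p\times\mathbb R\to\mathbb R^m$ be linear, with $F(0,1)\neq0$. Then at most $m-1$ independent functionals of $h$ alone can vanish on $\ker F$. Indeed, such functionals lie in the row space of $F$ and vanish at $(0,1)$.

*Step 1: $n>d$.* If $n=0$, take $F=(\dot x_1,\dot x_2,\dot x_3)$. By (7), all of $\bigoplus_i\Omega_i$ vanishes on its kernel. This gives $2p\le3d-1$, which is false.

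We may therefore assume that $1\in\mathcal C$. Take $F=(\dot x_1,\dot x_2,\dot\tau_1)$. On its kernel $\dot x_3=0$ by (8), so (7) gives $2p-n\le2d$. Hence $n>d$.

*Step 2: $\tau_i=\tau_1$ for all $i\in\mathcal C$.* Take $F=(\dot x_1,\dot\tau_1,\dot\tau_i)$. If $\dot x_2$ vanished on its kernel, then (7) would give $p\le d+1$. So the kernel contains a variation with $\dot x_2\ne0$. For this variation, (8) and orthogonality give
$$|\tau_1|\,\|\dot x_2\|=\|\dot x_3\|=|\tau_i|\,\|\dot x_2\|.$$
Exchanging the roles of $x_1$ and $x_2$ gives $|1-\tau_1|=|1-\tau_i|$. Thus $\tau_i=\tau_1$ at every regular point, and consequently $\dot\tau_i=\dot\tau_1$.

*Step 3: $n\le d$.* Take $F=(\dot x_{1,2}-\dot x_{1,1},\dot\tau_1)$. On its kernel, (8) gives $\dot x_{1,1}=\dot x_{1,2}=\dot x_{1,3}$. For $i\in\mathcal C$, the three vectors $\dot x_{i,a}$ therefore have equal norms. By (8) and Step 2,
$$\|\dot x_{i,3}\|^2=(1-\tau_1)\|\dot x_{i,1}\|^2+\tau_1\|\dot x_{i,2}\|^2-\tau_1(1-\tau_1)\|\dot x_{i,1}-\dot x_{i,2}\|^2.$$
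It follows that $\dot x_{i,1}=\dot x_{i,2}$. By (7), the $n$-dimensional space $\bigoplus_{i\in\mathcal C}\Omega_i$ vanishes on $\ker F$. Hence $n\le d$.

Steps 1 and 3 are incompatible, and Lemma 3.5 completes the proof. □

### 3.5 Stability

Bounded multiplicity has a quantitative form. For $M=1$ the next statement is the lower Lipschitz bound of [2].

**Proposition 3.10.** *If $\operatorname{mult}(\mathbf w,S)\le M$, there is a constant $C=C(G,\mathbf w,S,M)$ such that all $x_0,\dots,x_M\in\mathscr V$ satisfy*
$$\min_{a\ne c}\operatorname{dist}([x_a],[x_c])\le C\max_{a,c}\|\Phi_{\mathbf w,S}(x_a)-\Phi_{\mathbf w,S}(x_c)\|.$$
*In particular, the preimage in $\hat{\mathscr V}$ of any ball of radius $\delta$ is covered by $M$ closed balls of radius $2C\delta$.*

*Proof.* Finitely many closed polyhedral cones cover $\mathscr V$, with $\Phi_{\mathbf w,S}$ linear on each. On every product of $M+1$ such cones, apply Theorem 1.4 to the differences of the feature vectors. We obtain $y_0,\dots,y_M$ with equal features and
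$$\|x_a-y_a\|\le C'\max_{b,c}\|\Phi_{\mathbf w,S}(x_b)-\Phi_{\mathbf w,S}(x_c)\|,$$
where $C'$ is the largest of finitely many constants. Two of the $y_a$ lie in one orbit, which proves the inequality with $C=2C'$.

A subset of the preimage whose pairwise distances exceed $2C\delta$ therefore has at most $M$ points. A maximal such subset gives the centers of the balls. □

**Remark 3.11.** By Theorem 3.2, in large dimension every orbit of every finite group is specified by $\lceil(1+\varepsilon)d\rceil$ coorbit values together with $O(\varepsilon^{-1}\log(2/\varepsilon))$ bits, which record its position in the fiber. Proposition 2.2 shows that $\lceil1/\varepsilon\rceil-1$ bits can be necessary. We do not know whether the logarithm can be removed. The threshold $3d/2$ in part 3 is optimal up to an additive constant, again by Proposition 2.2. We make no claim of sharpness for the bound in part 1, or for the condition on $d$ in part 2.

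## Appendix A. Proof of Lemma 1.6

*Proof.* Fix a monomial order in $r+1$ variables, and consider the initial ideal of the homogeneous ideal of the projective closure of $Z$. Let $\mathscr M_e\subset\mathbb Z_{\ge0}^{r+1}$ be the set of exponents of the degree $e$ monomials outside this initial ideal. After dehomogenization these monomials form a basis of $\mathbb C[Z]_{\le e}$. Moreover, a divisor of a monomial outside the ideal is also outside it.

Thus, if $\alpha\in\mathscr M_{e+1}$ and $\alpha_l>0$, lowering $\alpha_l$ by one gives some $\beta\in\mathscr M_e$. The pair $(\beta,l)$ determines $(\alpha,l)$, and so
$$(e+1)|\mathscr M_{e+1}|=\sum_{\alpha\in\mathscr M_{e+1}}\sum_{l=0}^r\alpha_l\le\sum_{\beta\in\mathscr M_e}\sum_{l=0}^r(\beta_l+1)=(e+r+1)|\mathscr M_e|.\qquad\square$$
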